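\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Her}{\mathcal{H}}
\newcommand{\Flat}{\mathit{Flat}}
\newcommand{\NF}{\mathit{NF}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\many}{\exists^{\infty}}

\title{Deciding first-order constraints modulo equational theories
with free function symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lists, multisets, compact lists, and sets can be represented as ground terms
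modulo an equational theory $E$, in a signature that also has free symbols.
We determine when the full first-order theory of such a domain, with equality
as the only predicate, is decidable. Let $E$ be nontrivial, let the signature
be finite, and let the free symbols include a constant and a symbol of arity
at least two. Then decidability holds if and only if the free $E$-algebra on
infinitely many generators, with a predicate for the generators, has a
decidable theory and satisfies a chain condition. When the condition fails, a
membership relation for all finite sets is definable. Decidability in the
presence of such free symbols is preserved by unions of theories over disjoint
signatures, and it holds for exclusive or and for Abelian groups. We also prove
decidability, with or without free symbols, for every finite convergent rewrite
system (without built-in axioms) that has the finite variant property. This
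includes compact lists.
\end{abstract}

\section{Introduction}

A constraint language can offer collections of data without leaving the world
of terms. One picks a constructor $[\,\cdot\,|\,\cdot\,]$ that inserts an
element, and says by identities which differences between terms do not count.
With no identities one gets lists. The identity $[x,y\,|\,z]=[y,x\,|\,z]$ gives
multisets, $[x,x\,|\,z]=[x\,|\,z]$ gives compact lists, and the two together
give sets. Free function symbols may be mixed with the constructor at any depth.

Dovier, Piazza, and Rossi~\cite{DPR} treat these four aggregates by one method.
They write axioms, take the ground terms modulo the identities as the privileged
model, show that axioms and model correspond on constraints, and reduce
constraints to a solved form. Their constraints are conjunctions of literals.
Negating a program clause, or testing entailment between answers, brings in
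universal quantifiers. For which identities can \emph{all} first-order formulas
be handled?

The known answers concern particular families. Mal'cev~\cite{Mal} proved
decidability for free symbols and for symbols invariant under permutations of
their arguments; see also \cite{Mah,CL,CJKS}. This was extended to quasi-free
theories~\cite{Com}, to shallow theories~\cite{CHJ}, and to term algebras with
queues~\cite{RV}. In contrast, an associative and commutative symbol, which with
constants alone gives Presburger arithmetic, gives an undecidable theory once
free function symbols are added~\cite{Tre,Mar}. Nested sets and multisets are
undecidable as well (for the latter see~\cite{Sif}). More general methods are
available for fragments. Baader and Schulz combine disjoint theories for
unification, disunification, and positive formulas~\cite{BS96,BS95,BS98}. For
theories with the finite variant property~\cite{CD,ESM}, quantifier-free
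satisfiability is decidable under a compactness assumption on the constructors,
also modulo built-in axioms~\cite{Mes,GM}.

In this paper we answer the question for an arbitrary nontrivial equational
theory $E$ over a finite signature. Suppose that the free symbols are finitely
many and include a constant and a symbol of arity at least two. Let $\Flat(E)$
be the free $E$-algebra on countably many generators, with a predicate for the
generators and no free symbols. We prove the following.
\begin{itemize}
\item The first-order theory of the ground terms modulo $E$ is decidable exactly
when $\Flat(E)$ has a decidable theory and satisfies a chain condition that we
call \emph{opacity}. If opacity fails, a membership relation for arbitrary finite
sets is definable. Thus definable membership is the only way in which the free
symbols can destroy decidability (Theorem~\ref{main}).
\item Decidability with such free symbols is preserved by unions of theories over
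disjoint signatures (Corollary~\ref{comb}).
\item It holds for exclusive or and for Abelian groups, although their operations
are associative and commutative (Theorem~\ref{groups}).
\end{itemize}
A separate argument, which needs no free symbols, gives decidability for finite
convergent rewrite systems with the finite variant property and no built-in
axioms (Theorem~\ref{fvp}). Compact lists are an instance. Equality is the only
predicate in all these results.

Several of our tools are borrowed. Supports come from nominal sets~\cite{GP}, and
the layered description of ground terms is the free amalgamated product
of~\cite{BS98}. Opacity is modeled on the linear constant restrictions
of~\cite{BS96} and on the chain conditions of stability theory~\cite{PS}. Our
back-and-forth between closed sets follows the pattern used for generic
structures~\cite{Hru,BSh}. The search for invariants in Section~\ref{secfvp} is
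the method based on Noetherianity used, for instance, in~\cite{SMK}.

Section~\ref{prelim} fixes notation. Section~\ref{theories} introduces opacity and
shows what happens without it. Section~\ref{axioms} gives complete axioms and a
solved form when infinitely many generators are available.
Section~\ref{solving} passes to ground terms and proves the main theorems.
Particular theories are treated in Section~\ref{instances}, and open questions are
listed in Section~\ref{concl}. Two proofs are deferred to the appendices.

\section{Preliminary Notions}\label{prelim}

We use compactness and saturated models as in~\cite{CK}. All signatures are finite,
and $\Th(\M)$ is the first-order theory of the structure $\M$. A tuple $\bar z$ also
denotes the set of its entries.

An \emph{equational theory} $E$ is a set of identities over a signature $\Sigma$. We
always assume that it is nontrivial, that is, it does not imply $x=y$. The free
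$E$-algebra on $Y$ is $F_E(Y)$. For $Y\subseteq Y'$ we have
$F_E(Y)\subseteq F_E(Y')$ and $F_E(Y)\cap Y'=Y$. A set $\Omega$ of \emph{free
symbols} is a signature disjoint from $\Sigma$ that contains a constant. It
\emph{has pairing} if it also contains a symbol of arity at least two. The
\emph{privileged model} $\Her(E,\Omega)$ is the algebra of ground
$(\Sigma\cup\Omega)$-terms modulo~$E$.

\begin{definition}[Flat Structure]
A \emph{flat structure} is a countable structure $\M$ with disjoint infinite unary
predicates $X_1,\dots,X_s$, called \emph{sorts}, whose elements are called
\emph{atoms}. A \emph{renaming} is a sort-preserving permutation of the atoms that
moves finitely many of them. We require that the group of renamings act on $\M$ by
automorphisms, extending its action on atoms. We also require that every element $z$
have a finite \emph{support}: a finite set of atoms such that every renaming fixing
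it pointwise fixes $z$.
\end{definition}

The main example is $\Flat(E)=(F_E(X),X)$, with $X$ countably infinite. Another is
an infinite set of atoms with no further structure. A finite disjoint union of flat
structures is flat; here we replace operations by their graphs and add a predicate
for each component. Formulas in the language of $\M$ are called \emph{flat formulas}.
The letters $a,b,e$ range over atoms.

Every tuple has a least support $\supp(\bar z)$, the union of those of its
entries~\cite{GP}. We have $\supp(a)=\{a\}$ and
$\supp(\pi\bar z)=\pi\,\supp(\bar z)$, and $\pi\bar z$ depends only on the restriction
of the renaming $\pi$ to $\supp(\bar z)$. Two atoms of the same sort outside
$\supp(\bar z)$ satisfy the same flat formulas over $\bar z$. Writing $\many a$ for
``there are infinitely many atoms $a$'', we therefore have
\begin{equation}\label{fresh}
\M\models\many a\,\theta(\bar z,a)\quad\mbox{iff}\quad
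\M\models\theta(\bar z,a)\mbox{ for some }a\notin\supp(\bar z).
\end{equation}

\section{The Theories}\label{theories}

\subsection{Opaque Theories}

Opacity says that no formula can extract arbitrarily many atoms from a tuple
$\bar z$. The formula may be helped by auxiliary tuples $\bar u_i$, as long as these
do not contain the atoms still to be extracted.

\begin{definition}[Opacity]
A \emph{ladder} of length $n$ for a flat formula $\theta(\bar z,\bar u,a)$ consists of
tuples $\bar z,\bar u_1,\dots,\bar u_n$ and distinct atoms $a_1,\dots,a_n$ such that
\begin{enumerate}
\item $a_j\notin\supp(\bar u_i)$ whenever $i\le j$, and
\item for each $i$, finitely many atoms $a$ satisfy $\theta(\bar z,\bar u_i,a)$, and
$a_i$ is one of them.
\end{enumerate}
The structure $\M$ is \emph{opaque} if the ladders of each flat formula have bounded
length. A theory $E$ is opaque if $\Flat(E)$ is.
\end{definition}

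The tuple $\bar u$ may be empty. For instance, the theories of multisets and of sets
are not opaque: take $\exists w\,(z=[a\,|\,w])$ and $z=[a_1,\dots,a_n\,|\,b]$.

\begin{lemma}\label{boolean}
Let $\theta$ be a Boolean combination of $\theta_1,\dots,\theta_l$. If all the formulas
$X_i(a)\wedge\theta_j$ and $X_i(a)\wedge\neg\theta_j$ have ladders of bounded length,
so does $\theta$. In particular, an infinite set is opaque, and so is a finite disjoint
union of opaque structures.
\end{lemma}
\begin{proof}
At each step of a ladder, $\theta$ distinguishes the extracted atom from almost all
atoms of its sort. Hence some $\theta_j$ does too, and one of the listed formulas
satisfies condition~2 at that step. The steps that use the same formula form a ladder
for it. This gives the bound.

Over an infinite set every formula is a Boolean combination of equalities. Over a
disjoint union every formula is, effectively, a Boolean combination of statements that
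certain variables lie in one component and satisfy a formula there~\cite{FV}. In both
cases the first part applies.
\end{proof}

A flat formula $\eta(\bar v,b)$ is a \emph{selector} if in $\M$ it implies that $b$ is
an atom in $\supp(\bar v)$. By~(\ref{fresh}), this means that for every $\bar v$ its
solutions form a finite set of atoms. Selectors are closed under disjunction,
identification of variables in $\bar v$, and addition of dummy variables.

\begin{lemma}\label{effective}
Let $\M$ be opaque. With an oracle for $\Th(\M)$ one can replace $\many a\,\theta$ by an
equivalent flat formula, recognize selectors, and compute a bound on the ladders of a
selector.
\end{lemma}
\begin{proof}
For each sort and each $\bar z$, one of $\theta(\bar z,a)$ and $\neg\theta(\bar z,a)$
has finitely many solutions in that sort. A finite solution set is a ladder with
$\bar u$ empty. So there is $k$ such that, for all $\bar z$ and all sorts, one of the two
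formulas has at most $k$ solutions in the sort. The oracle finds such a $k$, and
$\many a\,\theta$ says that some sort has more than $k$ solutions. Being a selector is
now expressed by a sentence. By~(\ref{fresh}), a selector $\eta$ has a ladder of length
$n$ exactly when
\[
\M\models\exists\bar u_1\many a_1\cdots\exists\bar u_n\many a_n\,\exists\bar z\,
\bigwedge_{i}\eta(\bar z,\bar u_i,a_i).
\]
We search for an $n$ that makes this false.
\end{proof}

\subsection{Nestings}

A term headed by a free symbol behaves, for $E$, like a generator. Free symbols thus turn
tuples of elements into atoms.

\begin{definition}[Nesting]
A \emph{nesting} $\N$ of $\M$ is an expansion of $\M$ by the graphs of finitely many
injective maps $f:D_f\to X_{s(f)}$ with pairwise disjoint ranges. Each
$D_f\subseteq\M^{n_f}$, where $n_f\ge1$, is defined by a flat formula without parameters.
The relation that puts the atoms of $\supp(\bar u)$ below $f(\bar u)$ must be well-founded.
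The atoms $f(\bar u)$ are \emph{compound}, and the other atoms are \emph{leaves}. The
nesting is \emph{rich} if every sort has infinitely many leaves.
\end{definition}

Leaves have \emph{height} $0$. The height of $f(\bar u)$ is one more than the largest height
in $\supp(\bar u)$, or $1$ if this set is empty. For a set $B$ of atoms, $\arg(B)$ is the set
of entries of the tuples $\bar u$ with $f(\bar u)\in B$ for some $f$. The \emph{hereditary
support} $\hs(\bar z)$ is the least set that includes $\supp(\bar z)$ and includes
$\supp(\bar u)$ whenever it contains $f(\bar u)$. It is finite. Renamings preserve flat
formulas, but they need not preserve the maps~$f$.

For a tuple $\bar c$ of distinct leaves, $\N[\bar c]$ is the substructure of the elements
whose hereditary support has no leaf outside $\bar c$. A \emph{$\bar c$-tower} of height $h$
is an atom $t_h$ for which there are atoms $t_0\in\bar c$ and $t_1,\dots,t_{h-1}$ with
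$\arg(\{t_{j+1}\})=\{t_j\}$ for all $j<h$.

The next lemma puts the free amalgamated product~\cite{BS98} into this language. It is proved
in Appendix~\ref{apprep}.

\begin{lemma}[Representation]\label{rep}
Let $\Omega$ have the constants $\bar c$ and a symbol of positive arity.
\begin{enumerate}
\item Let $E_1,E_2$ have disjoint signatures. The disjoint union of an infinite set,
$\Flat(E_1)$, and $\Flat(E_2)$ has a rich nesting $\N$, with $\bar c$ among its leaves, such
that $\Her(E_1\cup E_2,\Omega)$ is definable in $(\N[\bar c],\bar c)$ and every sort contains
$\bar c$-towers of unbounded height.
\item $\Her(E,\Omega)$ is a nesting of $\Flat(E)$. Its atoms are the values of the symbols of
$\Omega$, and its maps are the symbols of $\Omega$ of positive arity.
\end{enumerate}
\end{lemma}

\subsection{Membership}

A structure has \emph{definable membership} if there is a formula $\mu(x,\bar z)$ such that
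every finite subset of the domain is $\{x:\mu(x,\bar z)\}$ for some $\bar z$.

\begin{theorem}[Membership]\label{member}
Let $\Omega$ have pairing. If $E$ is not opaque, then $\Her(E,\Omega)$ has definable
membership. If $\Her(E,\Omega)$, or an expansion of it, has definable membership, then that
structure interprets $(\mathbb N,+,\times)$ and its theory is undecidable.
\end{theorem}
\begin{proof}
We use Lemma~\ref{rep}(2). The set of atoms is definable, so flat formulas can be expressed in
$\Her(E,\Omega)$. Let $c\in\Omega$ be a constant, let $f\in\Omega$ have arity at least two, and put
\[
\langle x,y\rangle=f(x,y,\dots,y),\qquad
\langle x_1,\dots,x_r\rangle=\langle x_1,\langle x_2,\dots,x_r\rangle\rangle,\qquad
c'=\langle c,c\rangle .
\]
By comparing heights, $\langle\bar x\rangle$ is an atom outside $\supp(\bar x)$. Suppose that
$\theta(\bar z,\bar u,a)$ has ladders of every length, and define
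\[
\mu(x,\bar z)\;:=\;\exists\bar u\,\bigl(\theta(\bar z,\bar u,\langle c',x,\bar u\rangle)\wedge
\neg\theta(\bar z,\bar u,\langle c,c,\bar z,\bar u\rangle)\bigr).
\]

Given distinct elements $s_1,\dots,s_n$, take a ladder of length $n$ and let
$Y=\supp(\bar z,\bar u_1,\dots,\bar u_n,a_1,\dots,a_n)$. We define an injection $\pi$ on $Y$.
First send the atoms other than $a_1,\dots,a_n$ to distinct atoms of the form
$\langle c,t\rangle$. Then, for $i=1,\dots,n$ in turn, put
$\pi a_i=\langle c',s_i,\pi\bar u_i\rangle$. Condition~1 on ladders ensures that $\pi\bar u_i$ is
already determined. Extend $\pi$ to a renaming.

Each $s_i$ satisfies $\mu(s_i,\pi\bar z)$, with witness $\pi\bar u_i$; the second conjunct holds
by~(\ref{fresh}). Conversely, let $\bar u$ witness $\mu(x,\pi\bar z)$, and put
$a=\langle c',x,\bar u\rangle$. The two conjuncts imply $a\in\supp(\pi\bar z,\bar u)$. Since
$a\notin\supp(\bar u)$, we get $a\in\pi Y$. Its first component is $c'$, so $a=\pi a_i$ and
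$x=s_i$ for some $i$.

For the second claim, membership and pairing let us quantify over finite sets and finite
functions on an infinite domain. Finite sets modulo bijections, with disjoint union and
Cartesian product, form a copy of $(\mathbb N,+,\times)$.
\end{proof}

\section{Axioms, Correspondence, and Solved Form}\label{axioms}

In this section and the next, $\M$ is opaque and $\N$ is a rich nesting of $\M$.
\emph{Effective} means computable with an oracle for $\Th(\M)$.

\subsection{The Axioms}

A formula can learn about the atoms inside $\bar z$ by guessing their arguments. Modulo
exclusive or, for example, $\exists u\,(z=u+f(u))$ picks out the summand $f(u)$ of $z$, however
long the sum $u$ is. The next definition describes the atoms that can be reached in this way.

\begin{definition}[Knots]
Let $\eta(\bar z,\bar u,b)$ be a selector and $m\ge0$. An \emph{$(\eta,m)$-knot} over $\bar z$ is
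a set $B$ of at most $m$ compound atoms such that each $b\in B$ satisfies $\eta(\bar z,\bar u,b)$
for some tuple $\bar u$ from $\arg(B)$. The union of these knots is $K_{\eta,m}(\bar z)$.
\end{definition}

The relation $b\in K_{\eta,m}(\bar z)$ is first-order definable in $\N$.

\begin{lemma}\label{knots}
$K_{\eta,m}(\bar z)\subseteq\hs(\bar z)$, and $|K_{\eta,m}(\bar z)|\le k(\eta,m)$ for an
effective bound $k(\eta,m)$ independent of $\bar z$.
\end{lemma}
\begin{proof}
Each atom of a knot $B$ lies in $\supp(\bar z)$ or in the support of an argument of a higher atom
of $B$. The inclusion follows by downward induction on height.

For the bound we use induction on $m$, the case $m=0$ being trivial. List the atoms that have
maximal height in some knot as $a_1,\dots,a_n$, by nondecreasing height. Let $\bar u_i$ be the
tuple used for $a_i$ in such a knot. All atoms of $\supp(\bar u_i)$ are lower than $a_i$, so we
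have a ladder, and Lemma~\ref{effective} bounds $n$. If a knot $B$ contains $a_i=f(\bar v)$, then
$B\setminus\{a_i\}$ is an $(\eta_f,m-1)$-knot over $(\bar z,\bar v)$. Here $\eta_f$ is the
disjunction of all formulas obtained from $\eta$ by replacing zero or more variables of $\bar u$
with variables of $\bar v$. So we may take $k(\eta,m)$ to be the ladder bound times
$1+\max_f k(\eta_f,m-1)$.
\end{proof}

We next show that a flat formula can be solved without creating unforeseen knots. The idea is to
choose a solution that carries the longest possible ladder of new atoms. Fix a selector
$\eta(\bar z,\bar y,\bar u,b)$. For a flat formula $\varphi$ define
\[
R_0[\varphi]:=\exists\bar y\,\varphi,\qquad
R_{n+1}[\varphi]:=\exists\bar u\,\many b\;R_n[\varphi\wedge\eta(\bar z,\bar y,\bar u,b)],
\]
with new variables $\bar u,b$ at each step. By Lemma~\ref{effective} we regard these as flat
formulas. By~(\ref{fresh}), $R_n[\varphi]$ holds exactly when there are \emph{witnesses}
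$\bar u_1,a_1,\dots,\bar u_n,a_n,\bar y$ that satisfy $\varphi$ and all
$\eta(\bar z,\bar y,\bar u_i,a_i)$, where each $a_i$ lies outside the support of the parameters and
of everything listed before it. The $a_i$ can then be chosen outside any given finite set.
Witnesses form a ladder over $(\bar z,\bar y)$, so $R_n[\varphi]$ is unsatisfiable for large $n$.

Given $\varphi(\bar z,\bar y)$ and $n$, put
\[
\eta^*(\bar z,\bar u,b):=\neg R_{n+1}[\varphi]\wedge R_n[\varphi\wedge\eta(\bar z,\bar y,\bar u,b)].
\]
This is a selector, because infinitely many solutions $b$ would make $R_{n+1}[\varphi]$ true.

\begin{lemma}[Extension]\label{ext}
For all $m,n$ and all flat $\varphi(\bar z,\bar y)$ and $\psi(\bar z,\bar w,\bar y)$, the structure
$\N$ satisfies the universal closure of
\begin{equation}\label{extax}
\neg R_{n+1}[\varphi]\wedge R_n[\varphi\wedge\psi]\;\rightarrow\;
\exists\bar y\,\bigl(\varphi\wedge\psi\wedge
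K_{\eta,m}(\bar z,\bar y)\subseteq K_{\eta^*,m}(\bar z)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Assume the premise and let $O=\hs(\bar z,\bar w)$. Choose witnesses for $R_n[\varphi\wedge\psi]$ with
all $a_i\notin O$. Since $\N$ is rich, after a renaming that fixes $O$ pointwise we may assume that
all atoms of $\supp(\bar y)\setminus O$ are leaves.

Let $B$ be an $(\eta,m)$-knot over $(\bar z,\bar y)$. By Lemma~\ref{knots}, $B\subseteq O$. Take
$b\in B$ and $\bar u$ from $\arg(B)$ with $\eta(\bar z,\bar y,\bar u,b)$. Then
$\supp(\bar u,b)\subseteq O$, and this set contains no $a_i$. Hence the same witnesses establish
$R_n[\varphi\wedge\eta(\bar z,\bar y,\bar u,b)]$, and $\eta^*(\bar z,\bar u,b)$ holds. So $B$ is an
$(\eta^*,m)$-knot over $\bar z$.
\end{proof}

The theory $\mathit{Nest}(\M)$ consists of the following sentences.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|cl|}
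\hline
(P) & \mbox{all sentences of }\Th(\M)\\
(F) & \mbox{each $f$ is an injection of $D_f$ into $X_{s(f)}$, and the ranges are disjoint}\\
(A) & K_{\eta,m}(\bar z)=\emptyset,\mbox{ when $\bar z$ is the empty tuple}\\
(B) & \forall\bar z\;\,|K_{\eta,m}(\bar z)|\le k(\eta,m)\\
(X) & \mbox{the universal closures of the formulas (\ref{extax})}\\
\hline
\end{array}
\]
They hold in $\N$ and can be effectively enumerated. Schemata $(F)$ and $(A)$ take the place of
the freeness and occurs-check axioms of \cite{Mal,DPR}.

\subsection{Correspondence}

We work in two $\aleph_1$-saturated models of $\mathit{Nest}(\M)$. For a subset $W$ of either
model, let $\sel(W)$ be the set of atoms that satisfy a selector with parameters in $W$. It
contains the atoms of $W$. We need two facts.
\begin{enumerate}
\item[(a)] For an atom $a$, $\sel(W\cup\{a\})=\sel(W)\cup\{a\}$. Indeed, if $\eta(\bar w,a,b)$ is a
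selector, so is $\exists a\,(a\ne b\wedge\eta)$, with $a$ ranging over atoms.
\item[(b)] A bijection $W\to V$ that preserves flat formulas still does so when extended by
$a\mapsto a'$, provided $a\notin\sel(W)$ and $a'\notin\sel(V)$ have the same sort $X_i$. Indeed,
$X_i(b)\wedge\theta\wedge\neg\many b\,(X_i(b)\wedge\theta)$ is a selector, and likewise for
$\neg\theta$. So $\theta(\bar w,a)$ holds iff $\many b\,(X_i(b)\wedge\theta(\bar w,b))$ does, and the
same is true for $a'$.
\end{enumerate}

A \emph{knot over $W$} is a finite set $B$ of compound atoms with
$B\subseteq\sel(W\cup\arg(B))$. Equivalently, it is an $(\eta,m)$-knot over a tuple from $W$, for
some $\eta$ and $m$. Finite unions of knots are knots, and each compound atom of $W$ forms a knot.
Put
\[
\cl(W)=W\cup\bigcup\{B\cup\arg(B): B\mbox{ is a knot over }W\},
\]
and call $W$ \emph{closed} if $\cl(W)=W$. A knot $B$ over $\cl(W)$ is a knot over
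$W\cup B'\cup\arg(B')$ for some knot $B'$ over $W$. By~(a), $B\cup B'$ is then a knot over $W$. Hence
$\cl(W)$ is closed, and each of its compound atoms lies in a knot over $W$. By $(B)$, the closure of
a countable set is countable. By $(A)$, the empty set is closed.

\begin{lemma}\label{free}
Let $V$ be countable and closed, and let $p(\bar y)$ be a complete type of flat formulas over $V$.
Then $p$ has a realization $\bar y$ such that every knot over $V\cup\bar y$ is contained in $V$. In
particular, $V\cup\bar y$ is closed and has the same compound atoms as $V$.
\end{lemma}
\begin{proof}
For a triple $\tau=(\eta,m,\bar z)$ with $\bar z$ from $V$, write $K_\tau(\bar y)$ for
$K_{\eta,m}(\bar z,\bar y)$. Let $n$ be least such that $\neg R_{n+1}[\varphi]$ holds for some
$\varphi\in p$. It exists by $(P)$. Add the parameters of $\varphi$ to $\bar z$ as dummy arguments
of $\eta$. For every $\psi\in p$ the formula $R_n[\varphi\wedge\psi]$ holds, by consistency of $p$ if
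$n=0$ and by minimality otherwise. By $(X)$ and saturation, some realization of $p$ satisfies
\[
K_\tau(\bar y)\subseteq L_\tau,\qquad\mbox{where }L_\tau=K_{\eta^*,m}(\bar z).
\]
Since $V$ is closed, $L_\tau$ is a finite subset of $V$.

Whether a set $B\subseteq V$ is an $(\eta,m)$-knot over $(\bar z,\bar y)$ depends only on $p$,
because $\arg(B)\subseteq V$. Therefore \emph{every} realization with $K_\tau(\bar y)\subseteq V$
satisfies $K_\tau(\bar y)\subseteq L_\tau$.

Given $\tau_1,\dots,\tau_r$, form $\tau$ from the disjunction of their selectors and the largest $m$.
Then $K_{\tau_j}(\bar y)\subseteq K_\tau(\bar y)$ for all $j$. A realization with
$K_\tau(\bar y)\subseteq L_\tau$ thus satisfies all the conditions
$K_{\tau_j}(\bar y)\subseteq L_{\tau_j}$. By saturation, one realization satisfies these conditions for
all triples.
\end{proof}

A \emph{matching} is a bijection between countable closed subsets of the two models that preserves, in
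both directions, the flat formulas and the graphs of the maps~$f$.

\begin{lemma}\label{forth}
A matching $g:W\to V$ extends to a matching defined on any countable closed $W'\supseteq W$.
\end{lemma}
\begin{proof}
We look for values $g(w)$, for $w\in W'\setminus W$, such that:
\begin{enumerate}
\item all flat formulas are preserved;
\item $g(a)=f(g\bar u)$ whenever $a=f(\bar u)\in W'$;
\item $K_{\eta,m}(g\bar z)\subseteq g\,K_{\eta,m}(\bar z)$ for all $\eta,m$ and all $\bar z$ from $W'$.
\end{enumerate}
These are countably many first-order conditions, since each $K_{\eta,m}(\bar z)$ is a finite subset of
$W'$. By 2 and 3, the image of a solution is closed and its compound atoms are images of compound atoms.
With $(F)$, this makes a solution a matching. By saturation it suffices to satisfy finitely many of the
conditions.

Let $B$ be the set of compound atoms of $W'\setminus W$ that these conditions mention. As $W$ is closed,
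no nonempty subset of $B$ is a knot over $W$. Removing atoms one at a time, we can therefore list $B$ as
$a_1,\dots,a_r$ with $a_i\notin\sel(W\cup\arg\{a_1,\dots,a_i\})$. By~(a),
\begin{equation}\label{order}
a_i\notin\sel\bigl(W\cup\arg\{a_1,\dots,a_i\}\cup\{a_1,\dots,a_{i-1}\}\bigr).
\end{equation}

We extend $g$ in $r$ steps. After step $i$ it preserves flat formulas, its image is closed, the compound
atoms of the image are those of $V$ and $g(a_1),\dots,g(a_i)$, and condition~2 holds for
$a_1,\dots,a_i$.

At step $i$, let $a_i=f(\bar u)$. Extend $g$ to $\bar u$ by Lemma~\ref{free}, and call the closed image
$V'$. We have $g\bar u\in D_f$, so we can put $a'=f(g\bar u)$. If $a'$ were in $V'$, it would be the image
of a compound atom in $W\cup\{a_1,\dots,a_{i-1}\}$. By $(F)$ that atom would be $f(\bar u)=a_i$, which is
impossible. So $a'\notin V'$. Since $V'$ is closed and contains $g\bar u$, it follows that
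$a'\notin\sel(V')$. By~(\ref{order}) and~(b) we may set $g(a_i)=a'$. The new image is closed: by~(a), if
$B'$ is a knot over $V'\cup\{a'\}$, then $B'\setminus\{a'\}$ is a knot over $V'$.

Finally, extend $g$ to the other elements mentioned, again by Lemma~\ref{free}. The chosen conditions of
kinds 1 and 2 hold. For kind~3, an $(\eta,m)$-knot over $g\bar z$ lies in the closed image. It is
therefore the image of a set of compound atoms of $W\cup B$, with corresponding arguments. Since $g$
preserves $\eta$, that set is an $(\eta,m)$-knot over $\bar z$.
\end{proof}

\begin{theorem}[Correspondence]\label{corr}
If $\M$ is opaque and $\N$ is a rich nesting of $\M$, then $\mathit{Nest}(\M)$ axiomatizes $\Th(\N)$.
Hence $\Th(\N)$ is decidable with an oracle for $\Th(\M)$.
\end{theorem}
\begin{proof}
The empty map is a matching by $(P)$ and $(A)$. By Lemma~\ref{forth}, used in both directions, the
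matchings form a back-and-forth system. So they preserve all formulas, and the two models are
elementarily equivalent. Thus $\mathit{Nest}(\M)$ is complete. To decide a sentence, search for a proof of
it or of its negation.
\end{proof}

\subsection{Solved Form}

\begin{definition}[Solved Form]
A formula with free variables $\bar z$ is in \emph{solved form} if it is a Boolean combination of formulas
\[
\exists b_1\bar u_1\cdots b_r\bar u_r\,\Bigl(\theta\wedge\bigwedge_{i=1}^r
\bigl(b_i\in K_{\eta_i,m_i}(\bar z)\wedge b_i=f_i(\bar u_i)\bigr)\Bigr),
\]
where $r\ge0$ and $\theta$ is flat.
\end{definition}

\begin{theorem}[Solved Form]\label{solved}
In a rich nesting of an opaque structure, every formula is effectively equivalent to one in solved form.
\end{theorem}
\begin{proof}
Let $\bar z$ and $\bar z'$, in $\aleph_1$-saturated models, satisfy the same solved forms. By saturation,
$\bar z\mapsto\bar z'$ extends to a map on $\cl(\bar z)$ that preserves flat formulas and equations
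$b=f(\bar u)$, and sends each $K_{\eta,m}(\bar z)$ into $K_{\eta,m}(\bar z')$. These two finite sets have the
same size, since solved forms can count them. So the map is onto $\cl(\bar z')$ and is a matching. Hence
$\bar z$ and $\bar z'$ satisfy the same formulas. By compactness every formula is equivalent to a solved
form, and Theorem~\ref{corr} lets us find one by search.
\end{proof}

\section{Constraint Solving}\label{solving}

Ground terms have only finitely many leaves. We remove the others by replacing them with tall towers.

\begin{lemma}\label{graft}
Suppose that every sort of $\N$ contains $\bar c$-towers of unbounded height. From $\varphi(\bar x,y)$ one can
effectively find $\varphi'(\bar x)$, with parameters $\bar c$, such that for all $\bar x$ in $\N[\bar c]$,
\[
\N\models\varphi'(\bar x)\quad\mbox{iff}\quad
\N\models\varphi(\bar x,y)\mbox{ for some }y\in\N[\bar c].
\]
\end{lemma}
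\begin{proof}
Put $\varphi$ in solved form and write $\bar z=(\bar x,y)$. For a pair $(\eta,m)$ occurring in it, a
\emph{loose knot} is a set $B$ of at most $m$ atoms, leaves allowed, such that each $b\in B$ satisfies
$\eta(\bar z,\bar u,b)$ for a tuple $\bar u$ whose entries lie in $\arg(B)$ or are atoms other than $b$. As in
Lemma~\ref{knots}, loose knots are contained in $\hs(\bar z)$. Let $\varphi'$ say that some $y$ satisfies
$\varphi$ and has no loose knot containing a leaf outside $\bar c$. Every solution $y\in\N[\bar c]$ has this
property.

Conversely, let $y$ witness $\varphi'$. Let $H=\hs(\bar z)$, let $h$ bound the heights in $H$, and let $m_0$ bound
the numbers $m$. Let $e_1,\dots,e_r$ be the leaves of $H$ outside $\bar c$. Choose a $\bar c$-tower $t_j$ in the
sort of each $e_j$, of height $N_j$, where $N_0=0$ and $N_{j+1}>N_j+h+m_0$. Define $\pi$ on $H$ by induction on
height:
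\[
\pi c=c\ \ (c\in\bar c),\qquad \pi e_j=t_j,\qquad \pi f(\bar u)=f(\pi\bar u).
\]
Inductively, a compound atom of height $l$ goes to an atom whose height lies in some interval $[N_j+1,N_j+l]$. Its
image is thus not the image of a leaf. By $(F)$ and the induction hypothesis, distinct compound atoms have
distinct images. So $\pi$ is injective and sort-preserving at every stage, and $\pi\bar u$ is well defined. Extend
$\pi$ to a renaming. Then $\pi\bar x=\bar x$ and $\pi y\in\N[\bar c]$.

The map $\pi$ sends $(\eta,m)$-knots over $\bar z$ to $(\eta,m)$-knots over $\pi\bar z$, and respects their arguments.
We claim that every $(\eta,m)$-knot $B'$ over $\pi\bar z$ arises in this way. Let $I$ consist of the atoms that lie
between $1$ and $m_0$ steps below some $t_j$ in its tower. By the choice of heights, $I\cap\pi H=\emptyset$. Each atom
of $B'$ is reached from $B'\cap\supp(\pi\bar z)$ in fewer than $m$ steps within $B'$, a step going from an atom into
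the support of its arguments. Put $B=H\cap\pi^{-1}B'$. Then
\[
B'\subseteq\pi H\cup I,\qquad \arg(B')\subseteq\pi\arg(B)\cup I,
\]
and $B'$ meets $I$ only if it contains some $t_j$. Applying $\pi^{-1}$ shows that $B$ is a loose knot, because
$\pi^{-1}I$ consists of atoms outside $H$. So $B$ contains no $e_j$. Hence $B'=\pi B$ and
$\arg(B')=\pi\arg(B)$, and $B$ is an $(\eta,m)$-knot.

By the claim, $\pi$ preserves the truth of the solved form. Thus $\varphi(\bar x,\pi y)$ holds.
\end{proof}

\begin{theorem}[Transfer]\label{transfer}
Let $E_1,E_2$ be opaque theories over disjoint signatures, and let $\Omega$ contain a symbol of positive arity. Then
$\Th(\Her(E_1\cup E_2,\Omega))$ is decidable with oracles for $\Th(\Flat(E_1))$ and $\Th(\Flat(E_2))$.
\end{theorem}
\begin{proof}
Take $\N$ from Lemma~\ref{rep}(1). Its flat structure $\M$ is opaque by Lemma~\ref{boolean}, and the oracles decide
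$\Th(\M)$ by~\cite{FV}. It suffices to decide sentences about $(\N[\bar c],\bar c)$. Apply Lemma~\ref{graft} to their
quantifiers from the inside out, counting $\bar c$ among the free variables. This gives an equivalent statement
$\N\models\chi(\bar c)$. Put $\chi$ in solved form. By Lemma~\ref{knots} all sets $K_{\eta,m}(\bar c)$ are empty, so
$\chi(\bar c)$ reduces to a flat formula about distinct atoms of given sorts. By renaming, this is decided by $\Th(\M)$.
\end{proof}

A single theory is covered by taking $E_2$ and its signature to be empty.

\begin{theorem}[Characterization]\label{main}
Let $E$ be a nontrivial equational theory over a finite signature. Let $\Omega$ be a finite set of free symbols with a
constant and a symbol of arity at least two. The following are equivalent:
\begin{enumerate}
\item $\Th(\Her(E,\Omega))$ is decidable;
\item $\Th(\Flat(E))$ is decidable and $\Her(E,\Omega)$ does not have definable membership;
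\item $\Th(\Flat(E))$ is decidable and $E$ is opaque.
\end{enumerate}
In particular, the answer does not depend on the choice of such an $\Omega$.
\end{theorem}
\begin{proof}
By Lemma~\ref{rep}(2), $\Flat(E)$ is definable in $\Her(E,\Omega)$. With Theorem~\ref{member}, this gives
$1\Rightarrow2\Rightarrow3$. Theorem~\ref{transfer} gives $3\Rightarrow1$.
\end{proof}

\begin{corollary}[Combination]\label{comb}
Let $E_1,E_2$ be nontrivial theories over disjoint signatures, and let $\Omega$ have pairing. If $\Her(E_1,\Omega)$ and
$\Her(E_2,\Omega)$ have decidable first-order theories, so does $\Her(E_1\cup E_2,\Omega)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} to each theory, and then Theorem~\ref{transfer}.
\end{proof}

\section{Particular Theories}\label{instances}

\subsection{Finite Variants}\label{secfvp}

Let $R$ be a finite convergent rewrite system over a signature $\Sigma$ with a constant. Rewriting is syntactic, not
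modulo further axioms. We write $t{\downarrow}$ for the normal form of $t$. The finite variant property~\cite{CD,ESM},
applied to the terms $f(\bar x)$, gives the following condition, which is all we use.
\begin{quote}
$(V)$ For each $f\in\Sigma$ there are finitely many tuples of terms $(\bar s_i,t_i)$, with $f(\bar s_i)=_R t_i$, such that
for every tuple $\bar s$ of normal terms, $(\bar s,f(\bar s){\downarrow})$ is an instance of one of them.
\end{quote}
Convergence and $(V)$ persist when free symbols are added. For $(V)$, replace distinct maximal subterms headed by new
symbols with distinct new variables. If each right-hand side of $R$ is a proper subterm of its left-hand side or a ground
normal form, then $(V)$ holds: take $(\bar x,f(\bar x))$ and the tuples $(\bar l,r)$ for the rules $f(\bar l)\to r$.

Let $T$ be the algebra of ground $\Sigma$-terms, without identities. Its theory is decidable, and every formula is
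effectively equivalent in $T$ to an existential one~\cite{Mal,Mah,CL}. Let $\NF\subseteq T$ be the set of normal forms and
$\Red\subseteq T$ the set of instances of left-hand sides. We shall eliminate quantifiers that range over $\NF$. The closest
earlier results are the decidability of ground reducibility~\cite{Pla} and of the theory of the unary reducibility
predicates~\cite{DCC}. The proof does not use them.

A subset of $T^n$ is \emph{$d$-algebraic} if it is defined by a finite disjunction of finite conjunctions of the following
conditions, on positions of depth at most $d$ in the $n$ terms:
\begin{itemize}
\item the subterm at a position exists and has a given root symbol;
\item the subterms at two positions exist and are equal;
\item the subterm at a position exists and equals a given ground term.
\end{itemize}
These sets are closed under finite unions and intersections, under fixing coordinates to ground terms, and under preimages
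by an operation $f:T^n\to T$. The ground instances of a tuple of terms form a $d$-algebraic set for large $d$. By
unification, so do the solutions of an equation and of a condition $t(\bar z)\in\Red$.

\begin{lemma}\label{noether}
For fixed $d$ and $n$ there is no infinite strictly descending chain of $d$-algebraic subsets of $T^n$.
\end{lemma}
\begin{proof}
Call a set defined by one conjunction a cell. There are finitely many conditions of the first two kinds, and a nonempty cell
satisfies at most one condition of the third kind per position. So descending chains of cells are finite. Given
$Z_1\supsetneq Z_2\supsetneq\cdots$, write $Z_1$ as a union of cells. To pass from $Z_i$ to $Z_{i+1}$, replace each cell not
contained in $Z_{i+1}$ by its intersections with the cells of $Z_{i+1}$. These are strictly smaller. An infinite chain would
produce an infinite finitely branching tree of cells, contrary to K\"onig's lemma.
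\end{proof}

\begin{lemma}[Test Sets]\label{test}
Let $\omega(\bar v,\bar w)$, with $\bar w$ of length $l$, define the complement of a $d$-algebraic set for some $d$. One can
compute a finite $S\subseteq\NF^{\,l}$ such that, for all $\bar v$ in $T$, if $\omega(\bar v,\bar w)$ has a solution
$\bar w\in\NF^{\,l}$, then it has one in $S$.
\end{lemma}
\begin{proof}
Call $C\subseteq T$ an \emph{invariant} if $f(C,\dots,C)\subseteq C\cup\Red$ for all $f\in\Sigma$, constants included. By
induction on terms, every invariant includes $\NF$. Search for a formula defining an invariant $C$, and a finite
$S\subseteq\NF^{\,l}$, such that
\[
T\models\forall\bar v\,\Bigl(\exists\bar w\in C^l\;\omega(\bar v,\bar w)\rightarrow
\bigvee_{\bar s\in S}\omega(\bar v,\bar s)\Bigr).
\]
Each candidate can be checked in $\Th(T)$, and any successful $S$ has the required property.

It remains to show that the search succeeds. Enlarge $d$ so that $\Red$ is $d$-algebraic. By Lemma~\ref{noether} there is a
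least $d$-algebraic set $C\supseteq\NF$. A $d$-algebraic set that includes $\NF^{\,n}$ also includes $C^n$, as one sees by
enlarging one coordinate at a time. Applied to $f^{-1}(C\cup\Red)$, this shows that $C$ is an invariant.

By Lemma~\ref{noether} again, the intersection of the sets $\{\bar v:\neg\omega(\bar v,\bar s)\}$ over all
$\bar s\in\NF^{\,l}$ is already attained on a finite $S$. For $\bar v$ in this intersection, the $d$-algebraic set
$\{\bar w:\neg\omega(\bar v,\bar w)\}$ includes $\NF^{\,l}$, and hence $C^l$. So $(C,S)$ is successful.
\end{proof}

\begin{theorem}[Finite Variants]\label{fvp}
Let $R$ be a finite convergent rewrite system, over a finite signature with a constant, that satisfies $(V)$. Then the ground
terms modulo $R$ have a decidable first-order theory.
\end{theorem}
\begin{proof}
Identify the quotient with $\NF$. We translate each formula into a formula of $T$ that has the same value on normal forms.
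After unnesting terms, the atomic formulas are $x=y$ and $f(\bar x)=y$. By $(V)$, on normal forms the latter says that
$(\bar x,y)$ is an instance of some $(\bar s_i,t_i)$. Connectives are translated directly.

Consider $\exists y\in\NF\;\varphi(\bar x,y)$, where $\varphi$ is a formula of $T$. Make $\varphi$ existential and solve its
equations. It becomes a disjunction of formulas
\[
\exists\bar z\,\bigl(\bar x=\bar s(\bar z)\wedge y=t(\bar z)\wedge\delta(\bar z)\bigr),
\]
with $\delta$ a conjunction of disequations. We treat each disjunct separately. Let $\bar w$ list the variables that occur in
$t$ but not in $\bar s$, and let $\bar v$ list the rest of $\bar z$. If $\bar x$ is normal, the variables of $\bar s$ have normal
values. Then $y$ is normal exactly when $\bar w$ is normal and no nonvariable subterm of $t$ has its value in $\Red$. Let
$\omega(\bar v,\bar w)$ be this last condition together with $\delta$, and take $S$ from Lemma~\ref{test}. The translation is
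\[
\exists\bar v\,\Bigl(\bar x=\bar s(\bar v)\wedge\bigvee_{\bar r\in S}\omega(\bar v,\bar r)\Bigr).
\]
A sentence is thus translated into a sentence of the decidable theory $\Th(T)$.
\end{proof}

\subsection{Abelian Groups}

\begin{theorem}[Abelian Groups]\label{groups}
Let $E$ be the theory of Abelian groups, or of Abelian groups with $nx=0$ for a fixed $n\ge2$. Then $E$ is opaque and
$\Th(\Flat(E))$ is decidable. Hence $\Th(\Her(E,\Omega))$ is decidable whenever $\Omega$ contains a symbol of positive arity.
\end{theorem}

The proof is in Appendix~\ref{appgroups}. The case $n=2$ is exclusive or. For aggregates with a commutative append operator,
we obtain a complete answer.

\begin{corollary}
Let $E$ be a nontrivial theory over $\{+,0\}$ that includes the commutative monoid laws, and let $\Omega$ have pairing. Then
$\Th(\Her(E,\Omega))$ is decidable if and only if $E$ implies $nx=0$ for some $n\ge2$.
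\end{corollary}
\begin{proof}
If it does, $E$ defines the Abelian groups with $nx=0$ for the least such $n$. Otherwise every identity implied by $E$ has the
same variables on both sides, as one sees by setting all variables but one to $0$. Then $\exists w\,(z=a+w)$ selects exactly
$a_1,\dots,a_k$ from $z=a_1+\dots+a_k$, and $E$ is not opaque.
\end{proof}

\subsection{The Four Aggregates and Their Combinations}

The rule $[x,x\,|\,z]\to[x\,|\,z]$ is convergent, and its right-hand side is a subterm of its left-hand side. So
Theorem~\ref{fvp} applies to compact lists. For the privileged models of~\cite{DPR}, with finitely many free symbols that have
pairing, the first-order theories behave as follows.
\begin{center}
\begin{tabular}{l|l|l}
Aggregate & with $=$ only & with $=$ and $\in$\\
\hline
Lists & decidable \cite{Mal} & undecidable\\
Compact lists & decidable (Theorem~\ref{fvp}) & undecidable\\
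Multisets & undecidable & undecidable\\
Sets & undecidable & undecidable
\end{tabular}
\end{center}
The negative entries are familiar, and all follow from Theorem~\ref{member}.

\begin{corollary}
Let $\Omega$ have pairing. Let $E$ be a finite union of nontrivial theories over pairwise disjoint signatures, each of which is
covered by Theorem~\ref{fvp} or Theorem~\ref{groups}. Then $\Th(\Her(E,\Omega))$ is decidable.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{comb} repeatedly.
\end{proof}

This covers, for example, the message algebra of cryptographic protocols with pairs and projections, the rule
$\mathit{dec}(\mathit{enc}(x,k),k)\to x$, exclusive or, and a free binary hash symbol.

\subsection{Complexity Issues}

Our procedures search for proofs, solved forms, and invariants, and we claim no upper bound on their running time. No elementary
bound is possible when $\Omega$ has pairing, since the theory of a pairing function is already nonelementary~\cite{FR}.
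Theorem~\ref{main} is a structural criterion. It does not provide an algorithm that tests opacity from a list of identities.

\section{Conclusions}\label{concl}

We have characterized the nontrivial equational theories whose ground terms have a decidable first-order theory, for finite
signatures whose free symbols include a constant and a symbol of arity at least two. Either membership is definable, or the
decision problem reduces to that of the free algebra with its generators marked. The same reduction combines theories over
disjoint signatures.

Two extensions remain open. One is to theories that share operators, such as exponentiation with exponents in an Abelian group.
The other is to signatures whose free symbols all have arity at most one. If one of them is unary, Theorem~\ref{transfer} still
gives a sufficient condition, but our proof of necessity uses pairing.

\appendix

\section{Representation of Ground Terms (Lemma~\ref{rep})}\label{apprep}

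Write $F_i$ for $F_{E_i}$ and $+$ for tagged disjoint union. Given sets $C_0,C_1,C_2$, consider the least solution of
\begin{align*}
X_0&=C_0+\textstyle\sum_{f}F_1(X_1)^{n_f},\\
X_1&=C_1+X_0+(F_2(X_2)\setminus X_2),\\
X_2&=C_2+X_0+(F_1(X_1)\setminus X_1),
\end{align*}
where $f$ ranges over the symbols of $\Omega$ of arity $n_f\ge1$. The right-hand sides are monotone and preserve unions of
chains, so the solution is reached in countably many finite stages.

Take all $C_i$ countably infinite, with $\bar c\subseteq C_0$. Let $\M$ be the disjoint union of $X_0$, $F_1(X_1)$, and
$F_2(X_2)$, with sorts $X_0,X_1,X_2$. Expand it by the injections of the summands other than the $C_i$. Their domains are defined
by flat formulas. The arguments of an atom are supported by atoms from earlier stages. So this is a rich nesting $\N$.

Start from a constant and apply alternately the injection $X_0\to X_1$ and a map $x\mapsto f(x,\dots,x)$, possibly ending with the
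injection $X_0\to X_2$. This gives $\bar c$-towers of unbounded height in every sort.

Let $X'_i\subseteq X_i$ be the solution for $C_0=\bar c$ and $C_1=C_2=\emptyset$. These sets are infinite, as they contain the
towers. An element of $F_i(X_i)$ supported in $X'_i$ lies in $F_i(X'_i)$, since the other generators in a term for it can be renamed
into $X'_i$. By induction on height, $\N[\bar c]$ is therefore the union of $X'_0$, $F_1(X'_1)$, and $F_2(X'_2)$. Consider its
definable subset
\[
U=X'_0+(F_1(X'_1)\setminus X'_1)+(F_2(X'_2)\setminus X'_2).
\]
The equations give definable bijections of $U$ with $F_1(X'_1)$ and with $F_2(X'_2)$. Transporting the operations and the maps
$f\in\Omega$ along them makes $U$ a model of $E_1\cup E_2$.

We show that $U$ is initial. Let $A$ be any model of $E_1\cup E_2$ in the full signature. Define maps $g_i:X'_i\to A$ by induction on
stages, writing $\hat g_i$ for the homomorphic extension of $g_i$ to $F_i(X'_i)$. Send a constant to its value in $A$, and $f(\bar u)$
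to $f^A(\hat g_1\bar u)$. Send the copies of $x\in X'_0$ to $g_0(x)$, and the copy of $u\in F_i(X'_i)\setminus X'_i$ to $\hat g_i(u)$.
Then $\hat g_1$ and $\hat g_2$ induce the same map on $U$, and this map is a homomorphism for the full signature. Every choice was
forced, so it is the only homomorphism. Hence $U\cong\Her(E_1\cup E_2,\Omega)$, which proves part~1.

For part~2 take $E_2$ and its signature empty. Then $X'_1$ is a copy of $X'_0$, the set of values of the symbols of $\Omega$, and $U$ is
the free $E_1$-algebra on it. Injectivity, disjointness of ranges, and well-foundedness hold by construction. \qed

\section{Free Abelian Groups with a Basis (Theorem~\ref{groups})}\label{appgroups}

Let $A$ be $\mathbb Z$ or $\mathbb Z/n\mathbb Z$. The elements of $\Flat(E)$ are the finite $A$-linear combinations of atoms. For a
tuple $\bar z$ of length $r$, let $\bar z(e)\in A^r$ be its vector of coefficients at the atom $e$. For a subgroup $H\le A^r$, given by
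generators, write $\bar z\in H$ if $\bar z(e)\in H$ for all $e$. This is definable: it says that $\bar z=\sum_j h_jw_j$ for some elements
$w_j$, where the $h_j$ generate $H$.

A \emph{basic} formula is one of the form $\exists\bar b\,((\bar z,\bar b)\in H)$, with $\bar b$ ranging over tuples of distinct atoms. A
\emph{special} formula is a finite disjunction of basic ones. Atomic formulas are special, and so is the statement that given variables
are distinct atoms. Special formulas are effectively closed under $\vee$, $\wedge$, and $\exists$: use intersections and projections of
subgroups, and split into cases according to which witnesses coincide. We show that every formula is effectively equivalent to a Boolean
combination of basic ones.

\paragraph{Exceptional atoms.}
Let $\sigma(\bar z,a)=\exists\bar b\,((\bar z,a,\bar b)\in H)$ be basic, with $k$ witnesses, and let $a$ range over atoms. Put
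$H_0=\{v:(v,0,\bar0)\in H\}$. Define
\[
S_\sigma(\bar z)=\{e:\bar z(e)\notin H_0\}
\]
if some atom satisfies $\sigma(\bar z,a)$, and $S_\sigma(\bar z)=\emptyset$ otherwise. This set is contained in $\{a\}\cup\bar b$ for
every solution $a,\bar b$, so it has at most $k+1$ elements.

The truth value of $\sigma(\bar z,a)$ is constant for $a\notin S_\sigma(\bar z)$. This is clear if no atom satisfies $\sigma$. Otherwise,
transposing two atoms outside $S_\sigma(\bar z)$ changes $\bar z$ by a tuple in $H_0$, and such a change does not affect $\sigma$.

Given a solution $a,\bar b$, we have $\bar z(e)\in H_0$ iff $(\bar0,a(e),\bar b(e))\in H$. This depends only on which of $a,\bar b$ are
equal to $e$. Splitting into cases, we see that both ``$e\in S_\sigma(\bar z)$'' and ``$\sigma(\bar z,a)$ holds for some atom
$a\notin S_\sigma(\bar z)$'' are special.

\paragraph{Quantifiers over atoms.}
Let $\chi(\bar z,a)$ be a Boolean combination of basic formulas $\sigma_j$, and let $S=\bigcup_jS_{\sigma_j}(\bar z)$. Outside $S$ the
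value of $\chi$ is constant, and is given by a Boolean combination of special formulas. By inclusion and exclusion, the number of solutions
inside $S$ is determined by the numbers of atoms of $S$ that satisfy the various conjunctions of the $\sigma_j$. These numbers have a
computable bound, and each statement that one of them is at least a given integer is special. This eliminates a quantifier over atoms.

\paragraph{Unrestricted quantifiers.}
It suffices to treat $\exists y\,(\sigma_0\wedge\bigwedge_j\neg\sigma_j)$, with all formulas basic. Move the witnesses of $\sigma_0$
outside, to be eliminated afterwards as above, and count them in $\bar z$. We are left with
\[
\exists y\,\Bigl((\bar z,y)\in H\wedge\bigwedge_j\neg\sigma_j\Bigr),\qquad
\sigma_j=\exists\bar b\,((\bar z,y,\bar b)\in H_j).
\]
Let $d$ generate $\{t\in A:(\bar0,t)\in H\}$. Two solutions $y$ of $(\bar z,y)\in H$ differ by $d$ times an element. If
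$(\bar0,d,\bar0)\in H_j$, then $\sigma_j$ has the same value at all solutions, and we replace $\neg\sigma_j$ by
$\neg\exists y\,((\bar z,y)\in H\wedge\sigma_j)$. All other $\sigma_j$ can be made false at once: add to $y$ the element $d(e_1+\dots+e_L)$,
with distinct atoms $e_i\notin\supp(\bar z,y)$ and $L$ larger than every number of witnesses. We therefore delete those conjuncts. This
eliminates $\exists y$.

A basic sentence $\exists\bar b\,(\bar b\in H)$ is true exactly when $H$ contains all unit vectors. Hence $\Th(\Flat(E))$ is decidable.

\paragraph{Opacity.}
By Lemma~\ref{boolean} it suffices to bound a ladder for a basic formula $\sigma(\bar z,\bar u,a)$ with $k$ witnesses, or for its negation.
Each $a_i$ is distinguished from almost all atoms, so $a_i\in S_\sigma(\bar z,\bar u_i)$. In particular, $S_\sigma(\bar z,\bar u_1)$ is
nonempty. Condition~1 on ladders gives $\bar u_i(a_i)=\bar0=\bar u_1(a_i)$. Hence every $a_i$ lies in $S_\sigma(\bar z,\bar u_1)$, and the
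ladder has length at most $k+1$.

The last assertion of Theorem~\ref{groups} now follows from Theorem~\ref{transfer}. \qed

\end{document}
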